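# Kernel-Agnostic Observers and Controllers: A Sharp Threshold for Sensor and Actuator Placement with Completely Monotone Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel controllers describe an evolving field by linear dynamics on the weights of $M$ kernel translates. We ask whether finitely many sensors and actuators can be placed before the kernel and its centers are known, with observability and controllability guaranteed whatever is learned later. We answer this for completely monotone radial kernels on $\mathbb R^d$, centers in a compact set with nonempty interior, and transition matrices in Jordan form with real eigenvalues. A placement covering all cyclic indices up to $l$ exists if and only if $l\le d+1$. For $d\ge2$, any sufficiently dense finite subset of any ball then works, regardless of $M$. It also works for larger $l$, provided no $d+2$ centers crowd together. If the centers are known, $d\ge2$, and locations may lie anywhere in $\mathbb R^d$, then $l^2+4l-1$ locations serve all kernels of the class at once. The results concern exact rank, and the required density is not made explicit.

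## 1 Introduction

Kingravi, Maske and Chowdhary [1, 2] model a spatiotemporal process as a kernel expansion whose weights obey a linear system. For a transition matrix in Jordan form with cyclic index $l$, observability follows if the kernel matrix between sensors and centers is *$l$-shaded*, meaning that any $l$ of its columns are independent. They also point out that one transition matrix can be paired with very different kernels. In practice the kernel and the centers are fitted to data, and are refitted after the hardware is installed. It is therefore natural to ask whether a placement can remain $l$-shaded under every such refit.

Earlier guarantees restrict either the kernel or the placement. Putting a sensor at each of the $M$ centers works for all completely monotone kernels [3], but saves nothing. For a given kernel and given centers, full rank is known when sensors lie close to well-separated centers [4], and almost surely for $M$ random sensors [5]. On the line, total positivity of the Gaussian makes any $l$ distinct sensors sufficient [6]. Contrary to a remark in [1], this fails in the plane: sensors on the bisector of two centers cannot distinguish them.

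The closest results that are uniform in the centers come from parameter counting, as in Sontag's theorem [7] and the finite witness theorem of Amir et al. [8]. For instance, $l(d+1)$ generic points make any $l$ translates of a fixed Gaussian independent [9, Proposition 3]. In topological language, the vector of readings is then an $l$-regular map of the center [10]. Such arguments spend a sensor on each parameter of the kernel, so they give no bound for an infinite-dimensional class.

In this paper we treat the whole completely monotone class, which contains the Gaussian, Laplacian, Matérn and rational quadratic kernels at all bandwidths, and their mixtures. A threshold appears that is absent for a fixed Gaussian. One finite placement can be $(d+1)$-shaded for all these kernels and all centers in a compact domain, but none can be $(d+2)$-shaded. The obstruction is the mean value property of the Newtonian potential, which $d+2$ nearby centers can imitate. Our main work is to show that, for $d\ge2$, there is no other obstruction. We also show that for $d\ge 2$ knowledge of the centers removes the threshold, at a cost of $O(l^2)$ freely placed sensors.

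Section 2.1 formulates the problem, Section 2.2 contains the results and proofs, and Section 3 gives examples.

## 2 Kernel-Agnostic Placement

### 2.1 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be compact with nonempty interior. A *dictionary* is a finite set $\mathcal C=\{c_1,\dots,c_M\}\subset\Omega$. The noiseless model of [1] for the field $f=\sum_iw_ik(\cdot,c_i)$ is
$$w^+=Aw+K^T\acute w,\qquad y=Kw,\qquad K_{ai}=k(x_a,c_i),\tag{1}$$
where $\acute w$ is the input, and both sensors and actuators are located at $\mathcal X=\{x_1,\dots,x_N\}$. The *cyclic index* of $A$ is the largest geometric multiplicity of its eigenvalues.

Let $\mathcal S$ be the class of nonconstant completely monotone radial kernels:
$$k(x,y)=\phi(|x-y|^2),\qquad \phi(\rho)=\int_{[0,\infty)}e^{-s\rho}\,d\mu(s),\tag{2}$$
where $\mu$ is a finite positive measure with $\mu((0,\infty))>0$.

**Definition 2.1 (Shaded matrix).** A matrix $K$ is *$l$-shaded* if every set of at most $l$ of its columns is linearly independent.

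The further condition in [1] on the pattern of nonzero entries is automatic here, since all entries are positive.

**Proposition 2.1.** *The matrix $K$ is $l$-shaded if and only if (1) is observable for every $A$ in Jordan form with real eigenvalues and cyclic index at most $l$. The same holds for controllability.*

*Proof.* By the Hautus test, observability fails exactly when $K$ annihilates an eigenvector of $A$. Controllability fails exactly when $K$ annihilates an eigenvector of $A^T$. For the stated matrices, these eigenvectors have at most $l$ nonzero entries. Conversely, suppose $Kv=0$ and $v\ne0$ has at most $l$ nonzero entries. Take $A$ diagonal, with one value on the support of $v$ and distinct other values elsewhere. ∎

The same proof gives observability for any $A$ whose eigenvectors have at most $l$ nonzero entries. Some restriction of this kind is unavoidable: if $N<M$, a null vector of $K$ is an eigenvector of some matrix with simple spectrum.

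Our problem is to decide for which $l$ a finite $\mathcal X$ makes $K$ $l$-shaded for every $k\in\mathcal S$, either for all dictionaries or for a given one.

### 2.2 Theoretical Results

Proposition 2.2 gives the obstruction at $l=d+2$. After six lemmas, Proposition 2.3 shows that it is the only obstruction for $d\ge2$, and Proposition 2.4 states the resulting threshold. Proposition 2.5 treats a known dictionary.

**Proposition 2.2.** *For every finite $\mathcal X\subset\mathbb R^d$ there are $d+2$ distinct centers in $\Omega$, arbitrarily close together, and a finite mixture of Gaussians $k\in\mathcal S$, for which the columns of $K$ are dependent.*

*Proof.* Choose $c_0$ in the interior of $\Omega$ so that the distances $r_a=|x_a-c_0|$ are positive and distinct. Let $e_1,\dots,e_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere, and put $c_i=c_0+he_i$. Define $g_h(s)\in\mathbb R^N$ by
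$$g_h(s)_a=\frac1{h^2}\Big(\frac1{d+1}\sum_{i=1}^{d+1}e^{-s|x_a-c_i|^2}-e^{-sr_a^2}\Big).$$
The vertices have mean zero and second moment $I/d$. Hence, as $h\to0$,
$$g_h(s)_a\to g_0(s)_a=\frac sd\,(2sr_a^2-d)\,e^{-sr_a^2}.$$
Since $2\Gamma(d/2+1)=d\,\Gamma(d/2)$, we have
$$\int_0^\infty g_0(s)\,s^{d/2-2}\,ds=0.$$
Thus, if $\beta\cdot g_0(s)\ge0$ for all $s>0$, then $\beta\cdot g_0\equiv0$. This forces $\beta=0$, because the $r_a$ are distinct.

The origin is therefore interior to the convex hull of the curve $g_0$, and hence to the hull of finitely many points $g_0(s_j)$. For small $h$ it lies in the hull of the $g_h(s_j)$, say $\sum_j\mu_jg_h(s_j)=0$. Take $\phi(\rho)=\sum_j\mu_je^{-s_j\rho}$. ∎

For $d\ge3$, the density $s^{d/2-2}$ represents a multiple of the harmonic function $|x|^{2-d}$. The construction thus approximates a mean value identity.

We now prepare the converse, using three standard tools.

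* **Kergin interpolation** [11]. A smooth function $\psi$ agrees at $c_1,\dots,c_j$ with a polynomial in $x$ of degree less than $j$. This polynomial is the sum, over $0\le i<j$, of the integrals of $\partial_{x-c_1}\cdots\partial_{x-c_i}\psi$ over the simplex of convex combinations of $c_1,\dots,c_{i+1}$.
* **Spherical harmonics** [12, 13]. The Fourier transform commutes with projection onto the spherical harmonics of each degree. For a homogeneous harmonic polynomial $Y$ of degree $j$, Hobson's formula states that $Y(\partial)[\psi(|x|^2)]=2^jY(x)\psi^{(j)}(|x|^2)$.
* **O-minimality** [14, 15]. Call a set definable if it is given by a first-order formula in real polynomials and $\exp$. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. The union of a definable $j$-parameter family of finite sets has dimension at most $j$.

In the lemmas, $d\ge2$ and $l\ge d+1$ are fixed. A finitely supported real distribution has the form
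$$\langle\nu,\psi\rangle=\sum_g\big(P_g(\partial)\psi\big)(p_g),\tag{3}$$
with distinct points $p_g$ and nonzero real polynomials $P_g$. With $\nu$ acting in the variable $c$, write
$$\|\nu\|=\max_{|\alpha|<l}|\langle\nu,c^\alpha\rangle|,\qquad E_\nu(\xi)=\langle\nu,e^{\xi\cdot c}\rangle,\qquad(\phi*\nu)(x)=\langle\nu,\phi(|x-c|^2)\rangle.$$
The dot product is extended bilinearly to $\mathbb C^d$.

**Definition 2.2 (Admissible distribution).** The distribution (3) is *admissible* if it is nonzero and no $P_g$ is divisible by $\xi\cdot\xi-\lambda$ for any $\lambda\in\mathbb C$.

The number $d+1$ enters through the first lemma. Describing coalescing point evaluations by differential operators is a classical idea; see [16].

**Lemma 2.1.** *Consider signed measures with at most $l$ atoms in a fixed ball.*

*(a) There is a constant $C$ such that*
$$|\langle\nu,\psi\rangle|\le C\|\nu\|\max_{|\alpha|<l}\ \sup_{\operatorname{conv}\operatorname{supp}\nu}|\partial^\alpha\psi|.$$

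*(b) Suppose the atoms of $\nu_n\ne0$ converge, and at most $d+1$ of them share a limit. Then a subsequence of $\nu_n/\|\nu_n\|$ converges to an admissible distribution. The convergence is uniform on sets of test functions bounded in $C^l$ near the limit points.*

*Proof.* For (a), replace $\psi$ by its Kergin interpolant at the atoms, whose coefficients are bounded by a constant times the stated derivatives. By (a), weak-* compactness and the Arzelà–Ascoli theorem give the convergence in (b). The limit has norm one and is supported at the limit points, so it has the form (3).

On functions supported near $p_g$, the bilinear form $\langle\nu_n,\psi_1\psi_2\rangle$ has rank at most $d+1$. So does the limiting form. By Leibniz's rule, its rank is the dimension of the span of all derivatives of $P_g$.

Suppose $\xi\cdot\xi-\lambda$ divides $P_g$. The leading form of $P_g$ is then divisible by $|\xi|^2$, so it has positive degree in every real direction. Its $d$ first partial derivatives are therefore independent. Consequently $P_g,\partial_1P_g,\dots,\partial_dP_g,1$ are $d+2$ independent elements of that span, a contradiction. ∎

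**Lemma 2.2.** *Let $Z$ be either $\kappa S^{d-1}$, with $\kappa\in\mathbb C\setminus\{0\}$, or the null cone $\{\zeta\in\mathbb C^d:\zeta\cdot\zeta=0\}$. Let the $p_g\in\mathbb R^d$ be distinct and the $P_g$ be complex polynomials. If $\sum_gP_g(\xi)e^{p_g\cdot\xi}$ vanishes on $Z$, then so does each $P_g$. In particular, for admissible $\nu$, the function $E_\nu$ does not vanish identically on the null cone or on any sphere about the origin.*

*Proof.* For a dense set of orthonormal pairs $e_1,e_2$, the vector $\zeta=e_1+ie_2$ makes the numbers $p_g\cdot\zeta$ distinct. Substitute $\xi=\frac\kappa2(t\zeta+t^{-1}\bar\zeta)$ in the first case, and $\xi=t\zeta$ in the second. The sum is holomorphic in $t\ne0$ and vanishes for $|t|=1$, so it vanishes identically.

Its coefficients are Laurent polynomials, and its exponents are $a_gt+O(1/t)$ with distinct $a_g$. Let $t\to\infty$ along a ray on which the numbers $\operatorname{Re}(a_gt)$ are distinct. If any coefficient were nonzero, one term would dominate. So each $P_g$ vanishes on the curve, and by density on $Z$.

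Finally, a polynomial vanishing on a real sphere about the origin, or on the null cone, is divisible by the defining quadratic. ∎

**Lemma 2.3.** *Let $\nu$ be admissible and $\rho^*\ge0$. Let $\phi$ be real analytic on $(\rho^*,\infty)$ and not a polynomial. Suppose $\phi$ and each of its derivatives grow at most polynomially at infinity. Then $\phi*\nu$ does not agree with a polynomial on any ball in $\{x:|x-p_g|^2>\rho^*\text{ for all }g\}$.*

*Proof.* Put $h_g(x)=P_g(-\partial)[\phi(|x|^2)]$, and suppose that
$$\sum_gh_g(x-p_g)=Q(x)\tag{4}$$
on such a ball, with $Q$ a polynomial. Let $\{Y_m\}$ be a real homogeneous basis of the harmonic polynomials of degree at most $\max_g\deg P_g$. In polar coordinates, $h_g(r\omega)=\sum_mR_{g,m}(r)Y_m(\omega)$.

*Continuation.* Let $r_g\ge0$ be minimal such that all $R_{g,m}$ extend analytically to $(r_g,\infty)$. Then (4) holds on the component $V$ of $\{x:|x-p_g|>r_g\text{ for all }g\}$ containing the ball. Let $Z$ consist of the points $p_g$ and the pairwise intersections of the spheres $|x-p_g|=r_g$.

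A point of $\partial V\setminus Z$ would lie on exactly one sphere, with $r_g>0$, and strictly outside the others. Equation (4) would then continue $h_g$ analytically across a cap of the sphere $r=r_g$. Choosing directions $\omega_j$ in the cap with $[Y_m(\omega_j)]$ invertible would continue every $R_{g,m}$ below $r_g$. Hence $\partial V\subset Z$.

Since $Z$ has codimension at least two, its complement is connected, and so equals $V$. Thus every $r_g=0$. By (4), each $h_g$ is bounded near the origin. It is therefore a tempered distribution, and (4) holds on $\mathbb R^d$.

*Separation.* Let $\mathcal Z$ be the space of Schwartz functions orthogonal to all $Y_m$ on every sphere about the origin. This space is invariant under the Fourier transform. Each $h_g$ annihilates it, so each $\widehat h_g$ does too.

By Lemma 2.2, the functions $\omega\mapsto e^{-irp_g\cdot\omega}Y_m(\omega)$ are independent for each $r>0$. Their Gram matrix has an inverse depending smoothly on $r$. Hence, for any $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, there is $\Psi$ in the same space with
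$$e^{-ip_1\cdot\xi}\Psi-\psi\in\mathcal Z,\qquad e^{-ip_g\cdot\xi}\Psi\in\mathcal Z\quad(g\ne1).$$
Testing the Fourier transform of (4) against $\Psi$ gives $\langle\widehat h_1,\psi\rangle=0$. So $\widehat h_1$ is supported at the origin, and $h_1$ is a polynomial.

*Conclusion.* Write $P_1(-\xi)=\sum_mY_m(\xi)q_m(|\xi|^2)$ with polynomials $q_m$. Define $\phi_m$ by $\phi_m(|x|^2)=q_m(\Delta)[\phi(|x|^2)]$. With $j_m=\deg Y_m$, Hobson's formula gives
$$h_1(x)=\sum_m2^{j_m}Y_m(x)\,\phi_m^{(j_m)}(|x|^2).$$
By uniqueness of this expansion, every $\phi_m$ is a polynomial. Admissibility says that the $q_m$ have no common root, so $\sum_ma_mq_m=1$ for some polynomials $a_m$. Then $\phi(|x|^2)=\sum_ma_m(\Delta)[\phi_m(|x|^2)]$ is a polynomial, a contradiction. ∎

Lemma 2.3 will handle convergent sequences of kernels. The next three lemmas handle kernels that become arbitrarily steep. The first is a Chernoff bound.

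**Lemma 2.4.** *Let $H(\rho)=\int e^{-s\rho}d\mu(s)$, where $\mu\ne0$ is a finite positive measure on $(0,\infty)$. Then $\bar s=-H'/H$ is nonincreasing. Suppose that $0<\eta<h<\rho$, $q>1$, and $b=(h-\eta)-(h+\eta)/q>0$. For $J=[\bar s(\rho+h)/q,\ q\bar s(\rho-h)]$,*
$$\int_{s\notin J}e^{-s(\rho-\eta)}d\mu(s)\le2e^{-b\bar s(\rho+h)}H(\rho+\eta).$$

*Proof.* The function $\log H$ is convex, which gives the monotonicity. Put $s_\pm=\bar s(\rho\pm h)$. The integrals above and below $J$ are at most $e^{-qs_-(h-\eta)}H(\rho-h)$ and $e^{s_+(h+\eta)/q}H(\rho+h)$, respectively. Now use $s_-\ge s_+$ and
$$H(\rho-h)\le e^{(h+\eta)s_-}H(\rho+\eta),\qquad H(\rho+h)\le e^{-(h-\eta)s_+}H(\rho+\eta).\qquad∎$$

For an atomic measure $\nu$, put $u_\nu(x,s)=\langle\nu,e^{-s|x-c|^2}\rangle$. Call $(x,s)$ *$\delta$-good* for $\nu$ if
$$|u_\nu(x,s)|\ge\delta\,\big\|e^{-s|x-c|^2}\nu\big\|.$$

**Lemma 2.5.** *Let $\Gamma$ be a nonempty open cap of a sphere centered at $p$. For all sufficiently small $\delta>0$ the following holds. Let $\nu\ne0$ have at most $d+1$ atoms, all within $\delta$ of $p$, and let $s_0\ge1/\delta$. Then there is $x_0\in\Gamma$ such that every $(x,s)$ with $|x-x_0|\le\delta$ and $|s/s_0-1|\le\delta$ is $\delta$-good.*

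*Proof.* Take $p=0$, and suppose there are counterexamples $(\nu_n,s_n)$ with $\delta_n\to0$. After passing to a subsequence, divide the atoms into groups so that $s_n(c_i-c_j)$ converges within a group and tends to infinity in norm between groups.

In each group choose an atom $b$, and write $c_i=b+y_i/s_n$. Let $a$ be the norm of the measure that carries the same weights at the points $y_i$. By Lemma 2.1(b), we may assume that this measure, divided by $a$, converges to an admissible $\nu'$. For $s=ts_n$,
$$e^{-s|x-c_i|^2}=e^{-s|x-b|^2}\exp\big(2t(x-b)\cdot y_i-t|y_i|^2/s_n\big).$$
So, locally uniformly in $(x,t)$, the group contributes
$$ae^{-s|x-b|^2}\big(E_{\nu'}(2tx)+o(1)\big)$$
to $u_{\nu_n}$. By Lemma 2.1(a), it contributes $O(ae^{-s|x-b|^2})$ to $\|e^{-s|x-c|^2}\nu_n\|$.

For two groups, with chosen atoms $b,b'$, take the logarithm of the ratio of these prefactors and divide it by $s_n|b-b'|\to\infty$. Along a subsequence, the result tends to $\beta+2t\,x\cdot e$, where $\beta\in[-\infty,\infty]$ and $|e|=1$.

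By Lemma 2.2 and analyticity, there is $x_0\in\Gamma$ at which all the quantities $E_{\nu'}(2x_0)$ and $\beta+2x_0\cdot e$ are nonzero. On a fixed neighborhood of $(x_0,1)$, one group then dominates all others. For large $n$ this neighborhood is $\delta'$-good for a fixed $\delta'>0$, a contradiction. ∎

**Lemma 2.6.** *Let $\nu_n\ne0$ have at most $d+1$ atoms, all tending to $p$, and put $\rho(x)=|x-p|^2$. Let $W$ be an open ball whose closure avoids $p$. Let $H_n$ be as in Lemma 2.4, with $\bar s_n\to\infty$ uniformly on $\rho(W)$. After passing to a subsequence and a smaller ball $W$, for every sufficiently small $\eta>0$ there is $C_\eta$ such that*
$$C_\eta^{-1}H_n(\rho(x)+\eta)\le\frac{|(H_n*\nu_n)(x)|}{\|\nu_n\|}\le C_\eta H_n(\rho(x)-\eta)\tag{5}$$
*for all large $n$ and all $x\in W$.*

*Proof.* Apply Lemma 2.1(a) to $\nu_n$ with the test functions $c^\alpha e^{-s|x-c|^2}$, and to $e^{-s|x-c|^2}\nu_n$ with $c^\alpha e^{s|x-c|^2}$. Absorbing powers of $s$ into $e^{s\eta/2}$ gives, for large $n$, all $x\in W$ and all $s\ge0$,
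$$C_\eta^{-1}e^{-s(\rho(x)+\eta)}\le\frac{\|e^{-s|x-c|^2}\nu_n\|}{\|\nu_n\|}\le C_\eta e^{-s(\rho(x)-\eta)}.\tag{6}$$
Integration proves the upper bound in (5).

For the lower bound, choose a cap $\Gamma$ of a sphere $|x-p|=r$ with closure in $W$. Take $\delta<r$ as in Lemma 2.5, so small that the $\delta$-neighborhood of $\Gamma$ lies in $W$. Fix a finite $\delta/2$-net $\{z_j\}$ of $\Gamma$. Let $S_{n,j}$ be the set of $s_0\ge1/\delta$ such that every $(x,s)$ with $|x-z_j|\le\delta/2$ and $|s/s_0-1|\le\delta$ is $\delta$-good for $\nu_n$.

For large $n$, these closed sets cover $[1/\delta,\infty)$. They belong to a definable family parametrized by the atoms and weights. So their total number of boundary points is at most some $n_0$ independent of $n$.

Choose $n_0+1$ disjoint nondegenerate closed intervals $I\subset((r-\delta/4)^2,(r+\delta/4)^2)$. Their images $\bar s_n(I)$ are intervals with disjoint interiors, and lie in $[1/\delta,\infty)$ for large $n$. One image has none of those boundary points in its interior, and so lies in a single $S_{n,j}$. Pass to a subsequence on which $I$ and $j$ are fixed. Replace $W$ by a ball within $\delta/2$ of $z_j$ such that $\rho(W)$ lies in the middle third of $I$.

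Apply Lemma 2.4 at $\rho=\rho(x)$, with $h=|I|/3$, $q=1+\delta$, and $\eta$ small. For every $s\in J$, the pair $(x,s)$ is $\delta$-good. Thus $u_{\nu_n}(x,\cdot)$ has constant sign on $J$, and by (6) its modulus there is at least $\delta C_\eta^{-1}\|\nu_n\|e^{-s(\rho(x)+\eta)}$. By (6) and Lemma 2.4, the complement of $J$ contributes $o(\|\nu_n\|H_n(\rho(x)+\eta))$ to the integrals of both $|u_{\nu_n}|$ and this minorant, uniformly in $x$. The lower bound follows. ∎

We can now prove the main result.

**Proposition 2.3.** *Let $d\ge2$, let $W\subset\mathbb R^d$ be an open ball, and fix $l\ge1$ and $\sigma>0$. There is $\delta=\delta(\Omega,W,l,\sigma)>0$ with the following property. Take any $k\in\mathcal S$ and at most $l$ distinct centers $c_i\in\Omega$, no $d+2$ of which form a set of diameter less than $\sigma$. Then, for every $v\ne0$, there is a ball of radius $\delta$ in $W$ on which $\sum_iv_ik(\cdot,c_i)$ has no zero.*

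For $l\le d+1$, the condition involving $\sigma$ is vacuous.

*Proof.* We may assume $l\ge d+1$. Suppose $f_n=\phi_n*\nu_n$ satisfies the hypotheses and has a zero in every ball of radius $1/n$ in $W$. We will pass to subsequences and shrink $W$ finitely many times, until $f_n$ has no zero in $W$ for large $n$. This is a contradiction.

*Step 1: limits of the centers.* Assume that the atoms converge, and let $p_g$, $g\ge1$, be the distinct limits. Write $\nu_n=\sum_g\nu_{n,g}$ accordingly. Each $\nu_{n,g}$ is nonzero and has at most $d+1$ atoms.

For a set $T$ of indices, put $\nu_{n,T}=\sum_{g\in T}\nu_{n,g}$. By Lemma 2.1, we may assume for every nonempty $T$ that $\nu_{n,T}/\|\nu_{n,T}\|$ tends to an admissible $\nu_T$. By Lemma 2.2 there are a null vector $\zeta_T\ne0$ and an integer $j_T\ge0$ with
$$\langle\nu_T,(\zeta_T\cdot c)^{j_T}\rangle\ne0.\tag{7}$$
Fix an integer $m\ge1$ at least as large as every $j_T$.

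*Step 2: limits of the kernels.* Fix $R$ larger than all squared distances between $\overline W$ and $\Omega$. Multiply $\phi_n$ by a constant so that $\int s^me^{-sR}d\mu_n=1$. Write
$$\phi_n=\pi_n+\chi_n+H_n,\qquad H_n(\rho)=\int_{s\ge1}e^{-s\rho}d\mu_n,$$
where $\pi_n$ is the Taylor polynomial of degree $m-1$ at zero of $\phi_n-H_n$. Then $H_n(R)\le1$, and $|\chi_n(\rho)|\le|\rho|^me^{|\rho|+R}$ for complex $\rho$.

By monotonicity and a diagonal argument, we may assume there is $\rho^*\in[0,R]$ such that $H_n(\rho)\to\infty$ for $0<\rho<\rho^*$, while $H_n(\rho)$ stays bounded for $\rho>\rho^*$. For $0<\rho<\rho^*$, convexity gives $(R-\rho)\bar s_n(\rho)\ge\log H_n(\rho)$. Hence
$$\bar s_n(\rho)\to\infty,\qquad H_n(\rho)/H_n(\rho')\to\infty\qquad(0<\rho<\rho'<\rho^*).\tag{8}$$

Put $\rho_g(x)=|x-p_g|^2$. Shrink $W$ so that its closure avoids the points $p_g$, the lines through pairs of them, and the spheres $\rho_g=\rho^*$. Let $T=\{g:\rho_g>\rho^*\text{ on }W\}$. Then $f_n=F_{n,0}+\sum_{g\notin T}F_{n,g}$, where
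$$F_{n,0}=\pi_n*\nu_n+(\chi_n+H_n)*\nu_{n,T},\qquad F_{n,g}=(\chi_n+H_n)*\nu_{n,g}.$$

*Step 3: the convergent term.* Let $a_n$ be $\|\nu_{n,T}\|$ plus the norm of the coefficient vector of the polynomial $\pi_n*\nu_n$. If $a_n=0$ along a subsequence, then $T$ is empty and $F_{n,0}=0$, and we discard this term. Otherwise we may assume that, uniformly on $W$,
$$F_{n,0}/a_n\to F=Q+\alpha\,\phi*\nu_T,\qquad(Q,\alpha)\ne(0,0).$$
Here $Q=\lim(\pi_n*\nu_n)/a_n$ is a polynomial, and the second term is absent if $T$ is empty. If $T$ is nonempty, then $\rho^*<R$, and $\phi$ is a limit of $\chi_n+H_n$ on $\operatorname{Re}\rho>\rho^*$, supplied by Montel's theorem. It satisfies $|\phi^{(m)}(R)|=1$, and $|\phi^{(j)}|$ is nonincreasing on $(\rho^*,\infty)$ for $j\ge m$. In particular, the growth hypothesis of Lemma 2.3 holds.

We claim that $F\not\equiv0$. This is clear if $\alpha=0$. It follows from Lemma 2.3 if $\alpha\ne0$ and $\phi$ is not a polynomial. In the remaining case $\phi^{(m)}\equiv\pm1$. For $\zeta=\zeta_T$ and any smooth $\psi$,
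$$(\zeta\cdot\partial_x)^m[\psi(|x-c|^2)]=2^m(\zeta\cdot(x-c))^m\,\psi^{(m)}(|x-c|^2).$$
Therefore $(\zeta\cdot\partial)^mQ=0$, and
$$(\zeta\cdot\partial)^mF=\pm2^m\alpha\,\langle\nu_T,(\zeta\cdot x-\zeta\cdot c)^m\rangle.$$
By (7) this is a nonzero polynomial in $\zeta\cdot x$, which proves the claim. Shrink $W$ so that $|F_{n,0}|/a_n$ lies between two positive constants there for large $n$.

*Step 4: the steep terms.* By (8), we can apply Lemma 2.6 to each $g\notin T$ in turn. We have $\chi_n*\nu_{n,g}=O(\|\nu_{n,g}\|)$, whereas $H_n(\rho_g+\eta)\to\infty$ uniformly on $W$ for small $\eta$. So (5) also holds with $F_{n,g}$ in the numerator. In particular, $F_{n,g}$ has no zero in $W$ for large $n$. By (8), any balls $V,V'\subset W$ with $\sup_V\rho_g<\inf_{V'}\rho_g$ satisfy
$$\frac{\inf_V|F_{n,g}|}{\sup_{V'}|F_{n,g}|}\to\infty.\tag{9}$$

*Step 5: one term dominates.* Take two steep terms, with indices $g,g'$. The gradients of $\rho_g$ and $\rho_{g'}$ are independent on $W$. So there are small balls $V,V'\subset W$ such that $\rho_g$ is smaller on $V$ and $\rho_{g'}$ is smaller on $V'$, in the sense required for (9). Applying (9) twice gives
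$$\frac{\inf_V|F_{n,g}|}{\sup_V|F_{n,g'}|}\cdot\frac{\inf_{V'}|F_{n,g'}|}{\sup_{V'}|F_{n,g}|}\to\infty.$$
The same limit holds for $g'=0$, by one application of (9) and Step 3. Along a subsequence one of the two factors tends to infinity. Replace $W$ by the corresponding ball.

After all pairs have been treated, the terms are totally ordered by uniform domination on $W$. The largest has no zero, so $f_n$ has no zero in $W$ for large $n$. ∎

**Proposition 2.4.** *Let $d\ge1$. There is a finite placement $\mathcal X$ making (1) observable and controllable for every $k\in\mathcal S$, every dictionary in $\Omega$, and every $A$ in Jordan form with real eigenvalues and cyclic index at most $l$, if and only if*
$$l\le d+1.$$
*In that case $\mathcal X$ can be chosen inside $\Omega$.*

*Proof.* Necessity follows from Propositions 2.1 and 2.2. For sufficiency when $d\ge2$, take a ball $W\subset\Omega$ and $\delta$ from Proposition 2.3. Any finite set meeting every ball of radius $\delta$ in $W$ makes $K$ $l$-shaded. For $d=1$, take $x_1=\min\Omega$ and $x_2=\max\Omega$. The ratio $k(x_1,c)/k(x_2,c)$ is strictly decreasing in $c$, so $K$ is $2$-shaded. ∎

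For $d\ge2$ and $l\le d+1$, it follows that $N$ independent uniform locations in $W$ work for all these models simultaneously, except with probability exponentially small in $N$.

Above the threshold, the number of locations given by Proposition 2.3 depends on $\sigma$. A placement designed for the dictionary avoids this dependence.

**Proposition 2.5.** *Let $d\ge2$ and $l\ge1$. For every dictionary $\mathcal C$ there is a set $\mathcal X\subset\mathbb R^d$, not necessarily inside $\Omega$, with $|\mathcal X|\le l^2+4l-1$, such that $K$ is $l$-shaded for every $k\in\mathcal S$.*

*Proof.* For $l=1$ any one point works, so let $l\ge2$. Choose a plane through the origin on which the centers have distinct orthogonal projections $\gamma_i$, and identify it with $\mathbb C$. Then $2z\cdot c_i=\bar z\gamma_i+z\bar\gamma_i$ for $z$ in the plane. The class $\mathcal S$ is invariant under dilation, so it suffices to treat $\varepsilon\mathcal C$ for some $\varepsilon>0$. We place three groups of sensors in the plane.

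*The ring* consists of the $2l-1$ points $z$ with $(z/3)^{2l-1}=1$.

*The guards* are $2l$ points in $2<|z|<3$, independent of $\varepsilon$, such that
$$\sup_{|z|\le3}|Q(z)|\le C\max_{z\text{ a guard}}|Q(z)|\tag{10}$$
for every polynomial $Q(z)=\sum_{i\in I}v_i\pi(|z-\varepsilon c_i|^2)$ with $|I|\le l$, $\deg\pi\le l-2$ and $\varepsilon\in\mathbb R$.

To find them, note that for each $I$ these polynomials depend polynomially on at most $l+(l-1)+1$ parameters. Their complex Zariski closure is therefore a cone of dimension at most $2l$. Vanishing at a generic point of the annulus lowers the dimension of every positive-dimensional component. After $2l$ such points only zero remains, and compactness gives (10).

*The sweep* consists of the $l^2$ points
$$z_a=\sqrt{\rho_a}\,\omega_{a\bmod(l+1)},\qquad\rho_a=1+2a\sqrt\varepsilon,\qquad1\le a\le l^2.$$
The unit vectors $\omega_0,\dots,\omega_l$ are chosen so that, for every nonempty $I$ with $|I|\le l$:

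1. no sum $\sum_{i\in I}v_ie^{2t\omega\cdot c_i}$ with $v\ne0$ and $t>0$ vanishes at all the $\omega_j$;
2. for no $b\in\mathbb R^I$ is $\max_{i\in I}(b_i+2\omega\cdot c_i)$ attained by two or more indices at every $\omega_j$.

After normalizing $v$, both families have at most $l$ parameters. Each member has finitely many offending directions on the circle, by Lemma 2.2 and analyticity in the first case. The offending tuples thus form a definable set of dimension at most $l$ in an $(l+1)$-dimensional torus, so a choice exists.

Suppose the placement fails along a sequence $\varepsilon\to0$. Then there are measures $\mu$ and vectors $v$, depending on $\varepsilon$, such that
$$f(z)=\int e^{-s|z|^2}U(z,\varepsilon s)\,d\mu(s),\qquad U(z,t)=\sum_{i\in I}v_ie^{t(2z\cdot c_i-\varepsilon|c_i|^2)},$$
vanishes at all sensors. We may assume that the support $I$ of $v$ is fixed, $|I|\le l$, $\max_i|v_i|=1$, and $v\to v^*$. Let $U^{\max}(z,t)$ be the largest modulus of a term of $U$. For some constant $\Lambda>0$, we have $e^{-\Lambda t}\le U^{\max}\le e^{\Lambda t}$ on $|z|\le3$. Put $\eta=\Lambda\varepsilon$.

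*Step 1: the ring bounds the wide Gaussians.* By the Vandermonde determinant, $\sum_iv_i^*\gamma_i^j\ne0$ for some $0\le j\le l-1$. Average $(z/3)^jU(z,t)$ over the ring. In the expansion of $e^{t\bar z\gamma_i}e^{tz\bar\gamma_i}$, only monomials $\bar z^az^b$ with $a-b\equiv j\pmod{2l-1}$ survive. Apart from $(a,b)=(j,0)$, all have $a+b>j$. So the average is
$$\frac{(3t)^j}{j!}\Big(\sum_iv_i\gamma_i^j+O(t)\Big),$$
uniformly in $\varepsilon$. After multiplication by a fixed phase, its real part is at least $C^{-1}t^{l-1}$ on a fixed interval $[0,\tau]$, for small $\varepsilon$.

Put $s_*=\tau/(2\varepsilon)$ and $H(\rho)=\int_{s\ge s_*}e^{-s\rho}d\mu$. Since $f$ vanishes on the ring,
$$\int_{s\le2s_*}(\varepsilon s)^{l-1}e^{-9s}d\mu\le C\int_{s>2s_*}e^{-(9-\eta)s}d\mu\le Ce^{-2(7-\eta)s_*}H(2).$$
As $\mu((0,\infty))>0$, this forces $H(2)>0$. For small $\varepsilon$ it also gives
$$\int_{s<s_*}s^{l-1}d\mu\le C\varepsilon^{1-l}e^{-(5-2\eta)s_*}H(2)\le H(2).\tag{11}$$

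*Step 2: the guards remove a polynomial.* Let $f^+$ be the contribution of $s\ge s_*$ to $f$. For $s<s_*$, expand $e^{-s\rho}$ to degree $l-2$, with remainder at most $(s\rho)^{l-1}$. By (11),
$$f=f^++Q+O(H(2))\qquad(|z|\le3),$$
with $Q$ of the form covered by (10). At the guards, $f=0$ and $|f^+|\le lH(2)$. Hence $Q=O(H(2))$ on the whole disc. At the sweep we obtain
$$f^+(z_a)=O(H(2))=o(H(\rho_a+\eta)).\tag{12}$$

*Step 3: the sweep forces ordered cancellations.* Apply Lemma 2.4 to $H$ at $\rho_a$, with $h=\sqrt\varepsilon$ and $q=1+\varepsilon^{1/4}$, and call the resulting interval $J_a$. Here $b\sim\varepsilon^{3/4}$ and $\bar s\ge s_*$, so the tails are $o(H(\rho_a+\eta))$.

If $|U|/U^{\max}$ stayed bounded below on $\{z_a\}\times\varepsilon J_a$ along a subsequence, then $U$ would have constant sign there. This would give $|f^+(z_a)|\ge C^{-1}H(\rho_a+\eta)$, contrary to (12). So there are $t_a\in\varepsilon J_a$ with
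$$U(z_a,t_a)=o(U^{\max}(z_a,t_a)),\qquad t_a\ge\tau/4,\qquad t_{a+1}\le q^2t_a.\tag{13}$$
The last inequality holds because $\rho_{a+1}-h=\rho_a+h$. We may assume that each $t_a$ converges in $(0,\infty]$ and that each $t_{a+1}/t_a$ converges in $[0,1]$.

No $l+1$ consecutive $t_a$ can have all their ratios tending to one. If they had a finite limit, (13) would contradict property 1 for $v^*$. If they tended to infinity, take limits $b_i=\lim t_a^{-1}\log|v_i|$ along a subsequence, and discard the indices with $b_i=-\infty$. Then (13) would contradict property 2.

The $l$ indices $a=1,\ 1+(l+1),\ \dots,\ l^2$ share a direction $\omega$. By the preceding paragraph, their times can be listed as $t^{(1)},\dots,t^{(l)}$ with
$$\lim t^{(j+1)}/t^{(j)}\in(1,\infty].\tag{14}$$

*Step 4: there are too many cancellations.* Number $I$ as $1,\dots,|I|$ so that the $\lambda_i=2\omega\cdot c_i$ increase strictly. This is possible if the directions $\omega_j$ were also chosen to avoid the finitely many directions perpendicular to some $\gamma_i-\gamma_{i'}$, as we may assume. Let $i_*$ be the largest index with $v^*_{i_*}\ne0$. The finite limits among the $t^{(j)}$ are distinct zeros of $\sum_{i\le i_*}v_i^*e^{t\lambda_i}$. By Rolle's theorem there are at most $i_*-1$ of them.

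For each time $t=t^{(j)}$ tending to infinity, (13) supplies two indices $i_j<i_j'$ whose terms have modulus at least $U^{\max}/(2l)$. Fix these indices along a subsequence. Every term with $i<i_*$ is negligible compared with term $i_*$, so $i_j\ge i_*$. Moreover, for $i<i_j'$,
$$\log|v_i/v_{i_j'}|\le t\,(\lambda_{i_j'}-\lambda_i+o(1)).$$
By (14), term $i$ is then negligible compared with term $i_j'$ at time $t^{(j+1)}$. Thus $i_{j+1}\ge i_j'$, and at most $|I|-i_*$ of the times tend to infinity.

Altogether there are at most $|I|-1<l$ times, a contradiction. ∎

## 3 Examples

These examples are exact consequences of the arguments above. No numerical experiments are reported.

### 3.1 Fields in the plane

Consider a planar domain, as in the ocean temperature study of [1], and Jordan-form dynamics with real eigenvalues. One sufficiently fine grid in any small disc guarantees observability up to cyclic index three, for every kernel in $\mathcal S$ and any number of centers. No finite array does so for cyclic index four. Once the centers are known, 31 freely placed locations cover cyclic index four for all of $\mathcal S$.

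Merely decreasing profiles would not give the same threshold. Given $\mathcal X$, choose $c_0$ with distinct positive distances to the sensors, and a vector $e$ perpendicular to none of the $x_a-c_0$. For small $h$, the distances from each sensor to $c_0-he,\ c_0,\ c_0+he$ form a strictly monotone triple, and these triples occupy disjoint intervals. Some positive decreasing profile makes each middle value the average of its two neighbors. The three columns are then dependent.

### 3.2 Fields on an interval

On $[0,1]$, the domain of the diffusion example in [1], the two endpoints cover cyclic index two for the same class of dynamics. Proposition 2.5 has no analogue there for $l\ge3$. The Laplacian translates $e^{-|x-c_i|}$ at three consecutive centers are proportional on each side of the triple. Some nonzero combination therefore vanishes outside the open interval between the outer two centers. A $3$-shaded placement must meet every such interval, so it needs at least $\lfloor(M-1)/2\rfloor$ locations.

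## 4 Conclusions

For completely monotone radial kernels and Jordan-form dynamics with real eigenvalues, a finite placement can be fixed before the model is learned exactly when the cyclic index is bounded by $d+1$. In dimension at least two, larger indices can be handled by keeping any $d+2$ centers from crowding together, or by designing $O(l^2)$ unrestricted locations for the given dictionary.

These are statements about exact rank. The proofs give no explicit values for the density in Proposition 2.3 or the scale in Proposition 2.5, and no bound on noise amplification. We also do not know whether the count $l^2+4l-1$ can be reduced to order $l$.
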